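\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\sT}{{\mathsf T}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Wideband Gaussian Wiretapping near the Shannon Limit: Exact Equivocation for a Uniform Binary Source or a Well-Informed Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lossless transmission of a finite memoryless source $A$ over a Gaussian wiretap channel is studied when the eavesdropper (Eve) has the weaker channel, with relative power gain $\theta<1$, but also measures the source in Gaussian noise at signal-to-noise ratio (SNR) $s_E$. Suppose that bandwidth is unlimited, that the legitimate receiver (Bob) has no side information, and that the least energy allowing decoding is used. The optimal equivocation rate is then $(1-\theta)H(A|G_\rho)$, where $G_\rho$ is Eve's measurement with its SNR raised to $\rho=s_E/(1-\theta)$. This is proved for the uniform binary source at all values of $s_E$ and $\theta$, and for every finite source once $\rho$ exceeds a source-dependent threshold. The formula extends to an explicit interval of larger energies, to side information at Bob that is independent of what Eve measures, and, within $O(1/k)$, to $k$ channel uses per symbol. The optimal scheme sends two tensor powers of the source sequence in analog form and adds a digital refinement. The converse rests on the joint concavity of mutual information in the source and channel SNRs. The optimum lies strictly between the digital inner bound and the outer bound of Villard, Piantanida and Shamai. For the binary source and large $s_E$, their digital scheme loses as much as if Eve's measurement were at least 6~dB better.
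\end{abstract}

%==============================================================================
\section{Introduction}

A sensor (Alice) has to report its readings to a collecting node (Bob) over a radio link on which bandwidth is plentiful and energy is scarce. A third node (Eve) hears the link less well than Bob does, but she makes noisy measurements of the same phenomenon. Each receiver thus has one advantage over the other, and Alice would like to know how much uncertainty she can leave to Eve.

Each advantage is well understood on its own. The first leads to the wiretap channel~\cite{wyner1975,csiszar1978,leung1978}, and the second to secure source coding with side information~\cite{prabhakaran2007,villard2010}. Merhav~\cite{merhav2008} proved that source and channel coding can be separated when Bob is the stronger receiver in both respects. Villard, Piantanida and Shamai~\cite{vps2011} formulated the general problem and gave a digital inner bound and an outer bound. They showed that the digital scheme is optimal if Bob has less noisy side information or if Eve has a less noisy channel. In the remaining situation, which is the one described above, they found a binary example where uncoded transmission is optimal and beats the digital scheme. They later solved the quadratic Gaussian problem without side information at Bob by hybrid coding~\cite{vps2014}. Both of these solutions use one channel symbol per source symbol. Hybrid schemes for Gaussian wiretap channels also appear in~\cite{wilson2009,bagherikaram2011}.

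These works show that an analog signal helps because part of what it tells Eve is something she already knows. With a large bandwidth and a tight energy budget, however, a linear analog signal wastes energy that Bob needs. It is then unclear how much of the analog gain survives, and which code obtains it.

In this paper, we answer both questions when Eve measures a function of the source in Gaussian noise and Bob's side information, if any, is independent of that function. We determine the optimal equivocation at unlimited bandwidth, at the Shannon limit and on an interval of energies above it. The result covers all parameters if the measured function is a uniform bit, and every finite source if Eve is sufficiently well informed. Neither bound of~\cite{vps2011} is tight at the Shannon limit, so a new scheme and a new converse are both required. The scheme uses a polynomial analog map. Its output looks to Bob like that of a capacity-achieving code, while Eve can partly predict it from her measurements.

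Several tools are borrowed. The concavity property behind the converse is found in Payar\'o and Palomar~\cite{payaro2009}; see also~\cite{chen2022}. Codes made of products of source symbols go back to Sourlas~\cite{sourlas1989}. Random polynomial encoders were proposed for encryption by Fyodorov~\cite{fyodorov2019}, and for the wiretap channel without side information by Bereyhi \emph{et al.}~\cite{bereyhi2022}, with analyses based on the replica method. The mutual information of a noisy tensor power is known rigorously~\cite{lesieur2017,barbier2019,chen2022}. Our estimate of Bob's information follows the convexity viewpoint of Chen, Mourrat and Xia~\cite{chen2022} and uses overlap concentration, as in~\cite{barbier2021}; we prove the finite-bandwidth versions that we need. Completing an analog transmission by binning is the idea of systematic coding~\cite{shamai1998}. What is new here is the resulting bound on equivocation, and the construction of codes that meet it.

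Section~\ref{sec:main} states the bounds and the condition under which they coincide. Section~\ref{sec:special} verifies this condition in the two cases above. The bounds are proved in Sections~\ref{sec:inner} and~\ref{sec:outer}. Section~\ref{sec:example} compares the result with~\cite{vps2011} and gives two further applications.

\subsection*{Notations}
Logarithms are natural, $h$ is the binary entropy function, and $[x]_+=\max(0,x)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $d_H$ is the Hamming distance. We write $\mmse(X|Y)=\bE\|X-\bE[X|Y]\|^2$. Unless stated otherwise, each occurrence of $N$ denotes a fresh standard Gaussian vector of the appropriate dimension.

%==============================================================================
\section{Problem Definition and Main Results}
\label{sec:main}

\subsection{Problem Definition}

The source $A$ takes values in a finite set $\cA$. Let $\phi$ map $\cA$ into a Euclidean space, with the normalization $\bE\phi(A)=0$ and $\bE\|\phi(A)\|^2=1$. It need not be one-to-one. Put $\beta=\max_a\|\phi(a)\|^2$ and, for $s\geq0$,
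\[
G_s=\sqrt s\,\phi(A)+N .
\]
Eve's side information is $E=G_{s_E}$ with $s_E>0$. Bob's side information $B$ is the output of an arbitrary channel with input $A$ and a finite or Euclidean output alphabet. The triples $(A_l,B_l,E_l)$ are i.i.d. The communication channel is real and memoryless:
\[
Y=X+N\ \text{ at Bob},\qquad Z=\sqrt\theta\,X+N\ \text{ at Eve},\qquad 0<\theta<1 .
\]

\begin{defi}
An $(n,m)$-code consists of a stochastic encoder that maps $A^n$ to $X^m\in\bR^m$, and a decoder that maps $(B^n,Y^m)$ to $\hat A^n\in\cA^n$.
\end{defi}

\begin{defi}
\label{def:ach}
Let $k\in(0,\infty]$. A tuple $(k,C,\Delta)$ is \emph{achievable} if, for every $\varepsilon>0$, some $(n,m)$-code satisfies
\[
\frac mn\leq k+\varepsilon,\qquad
\frac{\bE\|X^m\|^2}{2n}\leq C+\varepsilon,\qquad
\frac{\bE\,d_H(A^n,\hat A^n)}n\leq\varepsilon,\qquad
\frac{H(A^n|E^nZ^m)}n\geq\Delta-\varepsilon .
\]
The largest such $\Delta$ is denoted by $\Delta^*(k,C)$.
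\end{defi}

This is the model of~\cite{vps2011} with zero Hamming distortion and an energy constraint. Energy is measured by $C$, which is Bob's capacity per source symbol at unlimited bandwidth. At bandwidth $k$ his capacity is $C_k=\frac k2\log(1+2C/k)\leq C$, and we set $C_\infty=C$. The \emph{Shannon limit} is $C=H(A|B)$.

\subsection{Main Results}

The results are expressed through the functions
\[
i(s)=I(A;G_s),\qquad q(s)=1-\mmse(\phi(A)|G_s).
\]
By Lemma~\ref{lem:concave} below, $i'=(1-q)/2$ and $q'>0$. Thus $q$ is a bijection from $[0,\infty)$ onto $[0,1)$. Let $\sigma$ be its inverse, and define, for $x\in[0,1]$,
\begin{equation}
\label{eq:Xi}
\Xi(x)=\sup_{s\geq0}\big\{2i(s)-s(1-x)\big\}=\int_0^x\sigma(v)\,dv .
\end{equation}
The two expressions agree because, for $x<1$, the supremum is attained at $s=\sigma(x)$. The function $\Xi$ is convex and continuous, and $\Xi(1)=2H(\phi(A))$.

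Throughout the paper, we set
\[
\rho=\frac{s_E}{1-\theta},\qquad u=q(\rho),\qquad \kappa=\frac{u\rho}{\Xi(u)}>1,\qquad d=\lfloor\kappa\rfloor ,
\]
and we consider the polynomial
\begin{equation}
\label{eq:xi}
\xi(x)=\Xi(u)\Big[(d+1-\kappa)\Big(\frac xu\Big)^{d}+(\kappa-d)\Big(\frac xu\Big)^{d+1}\Big] .
\end{equation}
Its coefficients are nonnegative, and it satisfies
\begin{equation}
\label{eq:touch}
\xi(u)=\Xi(u)=2i(\rho)-2\rho\,i'(\rho),\qquad \xi'(u)=\Xi'(u)=\rho .
\end{equation}

\begin{defi}
The value $\rho$ is \emph{regular} if $\xi\leq\Xi$ on $[0,1]$. In that case, we put
\[
\alpha=\frac{\xi(1)}2,\qquad \bar C=\frac{H(A|B)-\theta\alpha}{1-\theta}.
\]
\end{defi}

Since $\Xi'(x)\to\infty$ as $x\to1$, regularity implies $\xi(1)<\Xi(1)$. If $B$ is independent of $\phi(A)$, it follows that $\alpha<H(\phi(A))\leq H(A|B)$, and hence that $\bar C>H(A|B)$.

The first theorem is proved in Section~\ref{sec:inner}.

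\begin{theo}[Inner Bound]
\label{th:inner}
Let $B$ be independent of $\phi(A)$, and let $\rho$ be regular. If $k<\infty$ and $H(A|B)+6C^2/k\leq C\leq\bar C$, then
\[
\Delta^*(k,C)\geq I(A;B)+(1-\theta)\big(C-i(\rho)\big)-\frac{6C^2}k .
\]
\end{theo}

The second theorem needs neither independence nor regularity. It is proved in Section~\ref{sec:outer}.

\begin{theo}[Outer Bound]
\label{th:outer}
Let $s_B\in[0,s_E/\theta]$ be such that $G_{s_B}$ is a stochastically degraded version of $B$; the value $s_B=0$ is always allowed. Every achievable tuple satisfies $H(A|B)\leq C_k$ and
\[
\Delta\leq I(A;B)-\theta\,i(s_B)+(1-\theta)\Big[C_k-i\Big(\frac{s_E-\theta s_B}{1-\theta}\Big)\Big].
\]
\end{theo}

Under the assumptions of Theorem~\ref{th:inner}, the two bounds differ by at most $6C^2/k$. This leads to the main result.

\begin{theo}[Optimal Equivocation]
\label{th:main}
Let $B$ be independent of $\phi(A)$. Assume that either
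\begin{itemize}
\item $\rho\geq\rho_0$, where $\rho_0<\infty$ depends only on the law of $\phi(A)$, or
\item $\phi(A)$ is uniform on $\{-1,1\}$, with $s_E$ and $\theta$ arbitrary.
\end{itemize}
Then $\rho$ is regular and, for all $C\in[H(A|B),\bar C]$,
\begin{equation}
\label{eq:main}
\Delta^*(\infty,C)=I(A;B)+(1-\theta)\big(C-i(\rho)\big).
\end{equation}
In particular, if Bob has no side information, the optimal equivocation at the Shannon limit is
\begin{equation}
\label{eq:limit}
\Delta^*\big(\infty,H(A)\big)=(1-\theta)\,H\big(A\,\big|\,G_{s_E/(1-\theta)}\big).
\end{equation}
\end{theo}

\begin{IEEEproof}
Regularity is shown in Propositions~\ref{prop:large} and~\ref{prop:binary}. The converse is Theorem~\ref{th:outer} with $s_B=0$. For $C>H(A|B)$, let $k\to\infty$ in Theorem~\ref{th:inner}. The endpoint $C=H(A|B)$ follows because the set of achievable pairs $(C,\Delta)$ is closed.
\end{IEEEproof}

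\begin{remark}
\label{rk:window}
For $C\geq H(A|B)/(1-\theta)$, binning followed by a wiretap code gives perfect secrecy, \emph{i.e.}, $\Delta^*(\infty,C)=H(A|E)$. Among the energies between the Shannon limit and this value, Theorem~\ref{th:main} covers the lowest fraction $1-\alpha/H(A|B)$.
\end{remark}

\subsection{Coding Scheme Based on Tensor Modulation}

Both bounds come from the following known property.

\begin{lemma}[\cite{guo2005,payaro2009}]
\label{lem:concave}
Let $S$ and $X$ be jointly distributed random vectors with finite second moments. The function
\[
J(s,t)=I\big(SX\,;\,\sqrt s\,S+N,\ \sqrt t\,X+N\big)
\]
is concave on $[0,\infty)^2$. If the fourth moments are finite, and $K$ is the conditional covariance matrix of $(S,X)$ given the two observations, then
\begin{equation}
\label{eq:deriv}
\nabla J=\frac12\,\bE\begin{pmatrix}\tr K_{SS}\\ \tr K_{XX}\end{pmatrix},\qquad
\nabla^2J=-\frac12\,\bE\begin{pmatrix}\|K_{SS}\|^2&\|K_{SX}\|^2\\ \|K_{SX}\|^2&\|K_{XX}\|^2\end{pmatrix}.
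\end{equation}
\end{lemma}

Concavity is a consequence of~\eqref{eq:deriv}. The second derivative in direction $(v,w)$ equals $-\frac12\bE\|K^{1/2}\,\mathrm{diag}(vI,wI)\,K^{1/2}\|^2$. If only second moments are finite, condition on the event that $(S,X)$ lies in a large ball, of probability $\pi$. Then $J$ differs from $\pi$ times the conditioned function by at most $h(\pi)+\frac12\bE[(s\|S\|^2+t\|X\|^2)\mathbf 1_{\text{outside}}]$, which vanishes as the radius grows.

Apply the lemma to $S=\phi(A^n)=(\phi(A_1),\dots,\phi(A_n))$ and to the channel input. Without side information, Bob observes the point $(s,t)=(0,1)$, and Eve observes $(s_E,\theta)$. The line through these two points meets the axis $t=0$ at $(\rho,0)$. There $J$ equals $n\,i(\rho)$, whatever the code. Concavity along this line gives the converse, and it shows that an optimal code must make $J$ affine on the segment.

Uncoded transmission of $\sqrt\rho\,S$ does so. It uses energy $\rho/2$ to deliver only $i(\rho)$ nats, which Alice cannot afford at the Shannon limit. She sends instead a random projection of suitably scaled copies of $S^{\otimes d}$ and $S^{\otimes(d+1)}$. The correlation between two such signals is the function $\xi$ of the correlation between the two source sequences. The inequality $\xi\leq\Xi$ ensures that no energy is wasted, and the contact~\eqref{eq:touch} makes $J$ affine. A wiretap code then carries what Bob still lacks.

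%==============================================================================
\section{Special Cases of Interest}
\label{sec:special}

In this section, we prove regularity in the two cases of Theorem~\ref{th:main}. By~\eqref{eq:xi} and~\eqref{eq:touch}, the affine function $\xi(x)/x^d$ is the tangent at $u$ to $\Xi(x)/x^d$. Hence $\xi\leq\Xi$ on any interval that contains $u$ and on which the following function is nonnegative:
\begin{equation}
\label{eq:Phi}
\Phi_d(x)=x^{d+2}\Big(\frac{\Xi(x)}{x^d}\Big)''=x^2\,\Xi''(x)-2dx\,\Xi'(x)+d(d+1)\,\Xi(x).
\end{equation}

\subsection{Eve Is Well Informed}

\begin{prop}
\label{prop:large}
There exists $\rho_0<\infty$, depending only on the law of $\phi(A)$, such that every $\rho\geq\rho_0$ is regular.
\end{prop}

\begin{remark}
For a given source, this covers all sufficiently accurate side informations. It also covers any fixed $s_E>0$ when Eve's channel is close enough to Bob's.
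\end{remark}

\begin{IEEEproof}
Let $K$ be the conditional covariance of $\phi(A)$ given $G_s$. Then
\[
q'(s)=\bE\|K\|^2\leq\bE(\tr K)^2\leq\beta\,(1-q(s)).
\]
Nearest-neighbor detection shows that $1-q(s)$ decays exponentially, so $s^2q'(s)\to0$. At $x=q(s)$ we have $\Xi'=s$ and $\Xi''=1/q'(s)$. Since $\Xi(1)>0$, there is $x_0\in(0,1)$ such that $\Xi\,\Xi''\geq(\Xi')^2$ on $[x_0,1)$. On this interval, $\Phi_d\geq(x\Xi'-d\,\Xi)^2/\Xi\geq0$ for every $d$. Thus $\xi\leq\Xi$ on $[x_0,1]$ as soon as $u\geq x_0$.

Now let $x\leq x_0$ and $d\geq2$. Then $\xi(x)\leq x^d\xi(1)\leq x^2x_0^{d-2}\,\Xi(1)$, whereas $\Xi(x)\geq x^2/(2\beta)$ because $q'\leq\beta$. So $\xi(x)\leq\Xi(x)$ when $d$ is large enough. Finally, $d\geq u\rho/\Xi(1)-1$ tends to infinity with $\rho$.
\end{IEEEproof}

\subsection{Eve Measures a Uniform Bit}

\begin{prop}
\label{prop:binary}
If $\phi(A)$ is uniform on $\{-1,1\}$, then every $\rho>0$ is regular.
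\end{prop}

\begin{IEEEproof}
\emph{Step 1: Derivatives of $q$.}
For $j\geq1$, let
\[
M_j(s)=\bE\sech^{2j}(s+\sqrt s\,N)=e^{-s/2}\,\bE\sech^{2j-1}(\sqrt s\,N),
\]
where the second form follows from a Gaussian change of measure. We have $q=1-M_1$. The heat equation and the identity $(\sech^\nu)''=\nu^2\sech^\nu-\nu(\nu+1)\sech^{\nu+2}$ give $M_j'=2j(j-1)M_j-j(2j-1)M_{j+1}$. Therefore
\[
q'=M_2,\qquad q''=4M_2-6M_3,\qquad q'''=16M_2-96M_3+90M_4 .
\]
Let $\mu_s$ be the probability density on $z\geq0$ proportional to $\sech^3(z)\,e^{-z^2/(2s)}$. Put $y=\bE_{\mu_s}\tanh^2z$ and $y_2=\bE_{\mu_s}\tanh^4z$. Then $M_3/M_2=1-y$ and $M_4/M_2=1-2y+y_2$, so
\begin{equation}
\label{eq:ratios}
-\frac{q''}{q'}=2-6y,\qquad \frac{3(q'')^2-q'q'''}{(q')^2}=2+12y+108y^2-90y_2 .
\end{equation}

\emph{Step 2: The derivatives $\sigma''$ and $\sigma'''$ are positive.}
Let $p_\nu$ be the density on $z\geq0$ proportional to $\sech^\nu z$. Under $p_\nu$, the variable $\tanh^2z$ has law $\mathrm{Beta}(\frac12,\frac\nu2)$. Its first two moments are $1/(\nu+1)$ and $3/((\nu+1)(\nu+3))$. Since $\mu_s/p_3$ is decreasing, $0<y<1/4$. Hence $q''<0$ and $\sigma''>0$. It follows that $\Xi(u)\leq u\rho/2$, and so $d\geq2$.

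Choose $\nu=1/y-1>3$, so that $\tanh^2z$ has the same mean under $\mu_s$ and $p_\nu$. The derivative of $\log(\mu_s/p_\nu)$ is $(\nu-3)\tanh z-z/s$. It changes sign at most once on $z>0$, from positive to negative. Thus $\{\mu_s\geq p_\nu\}$ is a bounded interval $[z_1,z_2]$, and
\[
\int_0^\infty(\tanh^2z-\tanh^2z_1)(\tanh^2z-\tanh^2z_2)\,\big(\mu_s(z)-p_\nu(z)\big)\,dz\leq0 .
\]
The terms of degree $0$ and $1$ in $\tanh^2z$ cancel, which leaves $y_2\leq3y^2/(1+2y)$. The second quantity in~\eqref{eq:ratios} is therefore at least
\[
\frac{2\,(1+8y-69y^2+108y^3)}{1+2y}=\frac{2\,\big[(1-4y)(1+12y-27y^2)+6y^2\big]}{1+2y}>0 .
\]
Hence $\sigma'''=(3(q'')^2-q'q''')/(q')^5>0$.

\emph{Step 3: The function $\Phi_d$ is nonnegative.}
We have $\Phi_d(0)=0$ and $\Phi_d'=\Gamma_{d-1}$, where
\[
\Gamma_j(x)=x^2\sigma''(x)-2jx\,\sigma'(x)+j(j+1)\,\sigma(x).
\]
It suffices to show that $\Gamma_j\geq0$ for all integers $j\geq1$. For $j=1$, this follows from $\Gamma_1(0)=0$ and $\Gamma_1'=x^2\sigma'''\geq0$. For general $j$, write $x=q(s)$ and define $\eta=q/(sq')$ and $\zeta=-sq''/q'$. Then
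\begin{equation}
\label{eq:Gamma}
\Gamma_j/s=\zeta\eta^2-2j\eta+j(j+1).
\end{equation}
If $\eta\leq2$, then $\Gamma_{j+1}-\Gamma_j=2s(j+1-\eta)\geq0$ for $j\geq1$, and we are done.

Assume that $\eta>2$. Differentiating the second form of $M_2$ under the expectation gives
\[
\zeta(s)=\frac s2+\frac32\,\bE_{\mu_s}[z\tanh z].
\]
The family $\mu_s$ has monotone likelihood ratio, so the last term increases with $s$. Hence $\zeta(v)\leq\zeta(s)-(s-v)/2$ for $v\leq s$, and
\[
sq'(s)=\int_0^sq'(v)\big(1-\zeta(v)\big)dv\geq\big(1-\zeta(s)\big)q(s)+\frac12\int_0^sq(v)\,dv\geq\Big(1-\zeta(s)+\frac s4\Big)q(s),
\]
where the last step uses the concavity of $q$. This reads $1/\eta\geq1-\zeta+s/4$. Since $\zeta\leq2s$ by~\eqref{eq:ratios} and $\eta>2$, it forces $s>1/4$. Inserting the same inequality in~\eqref{eq:Gamma} yields
\[
\Gamma_j/s\geq(\eta-j)(\eta-j-1)+\frac{s\eta^2}4\geq-\frac14+s>0 ,
\]
which completes the proof.
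\end{IEEEproof}

%==============================================================================
\section{Proof of Theorem~\ref{th:inner} (Inner Bound)}
\label{sec:inner}

For $a,a'\in\cA^n$, define the \emph{overlap} $\omega(a,a')=\frac1n\langle\phi(a),\phi(a')\rangle\in[-\beta,\beta]$. We first prove a concentration property, and then build the two layers of the code.

\subsubsection*{Concentration of the Overlap}

\begin{lemma}
\label{lem:overlap}
Let $f:\cA^n\to\bR^m$ satisfy $\|f(a)\|^2\leq Ln$ and $\|f(a)-f(a')\|^2\leq L\,d_H(a,a')$ for all $a,a'$. Let $Y=f(A^n)+N$. Let $\Omega_s$ be the overlap between $A^n$ and a conditionally independent copy of $A^n$ given $(G_s^n,Y)$, and let $r(s)=\bE\,\Omega_s$. Then
\[
\int_0^1\bE\,|\Omega_s-r(s)|\,ds=O(n^{-1/12}),
\]
with a constant that depends only on $L$ and $\beta$.
\end{lemma}

\begin{IEEEproof}
Let $S=\phi(A^n)$, and let $W_s-sS$ be a standard Brownian motion independent of $(A^n,Y)$. We may take $G_s^n=W_s/\sqrt s$. The pair $(Y,W_s)$ is a sufficient statistic for $A^n$ given $(Y,(W_v)_{v\leq s})$. Let $\hat S_s$ and $K_s$ be the conditional mean and covariance of $S$ given $(Y,W_s)$, and put $\bar\Omega_s=\|\hat S_s\|^2/n$. Then $\hat S_s$ is a martingale, $r(s)=\bE\,\bar\Omega_s\in[0,1]$, and $r'(s)=\bE\|K_s\|^2/n$ by~\eqref{eq:deriv}. Consequently
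\[
\bE(\Omega_s-\bar\Omega_s)^2=\frac{\bE\big[\|K_s\|^2+2\langle\hat S_s,K_s\hat S_s\rangle\big]}{n^2}\leq\frac{r'(s)}n+2\beta\sqrt{\frac{r'(s)}n},
\]
and the integral of this quantity over $[0,1]$ is $O(n^{-1/2})$. It remains to treat $\bar\Omega_s$.

For $s\leq2$, consider the log-likelihood ratio
\[
\Lambda_s=\log\sum_{a\in\cA^n}p(a)\exp\Big(\langle f(a),Y\rangle-\tfrac12\|f(a)\|^2+\langle\phi(a),W_s\rangle-\tfrac s2\|\phi(a)\|^2\Big).
\]
It is a $\sqrt{(L+\beta)n}$-Lipschitz function of $(Y,W_s)$. Given $A^n=a$, its variance is $O(n)$ by the Gaussian Poincar\'e inequality. Its conditional mean $\lambda(a)$ satisfies
\[
|\lambda(a)-\lambda(a')|^2\leq(L+\beta)(L+16\beta)\,n\,d_H(a,a').
\]
The Hamming distance from $A^n$ to a fixed set has variance at most $n$ by the Efron--Stein inequality. If the set has probability at least $1/2$, this distance vanishes with probability at least $1/2$, so its mean is at most $\sqrt{2n}$. Apply this to the sets where $\lambda$ is at most, and at least, its median. We obtain
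\begin{equation}
\label{eq:Lambda}
\bE\,|\Lambda_s-\bE\Lambda_s|=O(n^{3/4}).
\end{equation}

By It\^o's formula, $d\Lambda_s=\frac n2\bar\Omega_s\,ds+\langle\hat S_s,dW_s-\hat S_s\,ds\rangle$. The innovation process $W_s-\int_0^s\hat S_v\,dv$ is a Brownian motion. Over an interval of length $\delta\leq1$, the stochastic integral thus has second moment at most $n\delta$. Together with~\eqref{eq:Lambda}, this shows that $\frac1\delta\int_s^{s+\delta}\bar\Omega_v\,dv$ is within $O(n^{-1/4}/\delta)$ of its mean in $L^1$.

For $v\in[s,s+\delta]$, the martingale property and the Cauchy--Schwarz inequality give $\bE|\bar\Omega_v-\bar\Omega_s|\leq2\sqrt{r(s+\delta)-r(s)}$. Since $\int_0^1(r(s+\delta)-r(s))\,ds\leq\delta$, we conclude that
\[
\int_0^1\bE\,|\bar\Omega_s-r(s)|\,ds\leq4\sqrt\delta+O(n^{-1/4}/\delta).
\]
Take $\delta=n^{-1/6}$.
\end{IEEEproof}

\subsubsection*{Analog Encoder}
Write $\xi(x)=c_dx^d+c_{d+1}x^{d+1}$ and define
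\[
\sT(a)=\Big(\sqrt{c_d\,n^{1-d}}\ \phi(a)^{\otimes d},\ \sqrt{c_{d+1}\,n^{-d}}\ \phi(a)^{\otimes(d+1)}\Big),
\quad\text{so that}\quad \langle\sT(a),\sT(a')\rangle=n\,\xi(\omega(a,a')).
\]
Let $k_1=k\alpha/C$ and $m=\lceil k_1n\rceil$. Let $\Pi$ be a matrix with $m$ rows and i.i.d. $\mathcal N(0,1/m)$ entries, known to all terminals for the moment. Alice sends $X=\Pi\,\sT$, where $\sT=\sT(A^n)$. By the law of large numbers,
\begin{equation}
\label{eq:energy}
\frac{\bE\|X\|^2}{n}=\frac{\bE\|\sT\|^2}{n}\to2\alpha,\qquad \frac{\bE\|\sT\|^4}{n^2}\to4\alpha^2 .
\end{equation}

The bound $\|v^{\otimes j}-w^{\otimes j}\|\leq j\max(\|v\|,\|w\|)^{j-1}\|v-w\|$ shows that the map $\sT(\cdot)$ satisfies the hypotheses of Lemma~\ref{lem:overlap}, with $L$ independent of $n$. For a fixed vector $v$, the Chernoff bound gives $\Pr\{\|\Pi v\|^2>L'\|v\|^2\}\leq2^{m/2}e^{-L'm/4}$. Take a union bound over the at most $2|\cA|^{2n}$ vectors $\sT(a)$ and $\sT(a)-\sT(a')$, with $L'$ a large constant. With probability tending to one, $\Pi\,\sT(\cdot)$ then satisfies the same hypotheses with constant $LL'$.

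For a fixed matrix $\Pi$, define
\[
F_\Pi(s,t)=\frac1n\,I\big(A^n;\,G_s^n,\ \sqrt t\,X+N\big),
\]
and let $F=\bE F_\Pi$. By Lemma~\ref{lem:concave}, $F_\Pi$ lies below its tangent planes. Moreover, $F_\Pi(s,0)=i(s)$.

\subsubsection*{Analog Information at Eve}
Evaluate at $(s_E,\theta)$ the tangent plane at $(\rho,0)$, and average over $\Pi$. Since $s_E-\rho=-\theta\rho$ and $\bE\,\Pi^\top\Pi=I$,
\[
F(s_E,\theta)\leq i(\rho)-\theta\rho\,i'(\rho)+\frac\theta{2n}\mmse(\sT|G_\rho^n).
\]
The overlap between $A^n$ and a conditionally independent copy given $G_\rho^n$ is an average of i.i.d. terms with mean $q(\rho)=u$. Hence $\frac1n\mmse(\sT|G_\rho^n)\to\xi(1)-\xi(u)$. By~\eqref{eq:touch},
\begin{equation}
\label{eq:eve}
F(s_E,\theta)\leq\theta\alpha+(1-\theta)\,i(\rho)+o(1).
\end{equation}

\subsubsection*{Analog Information at Bob}
Let $Y=X+N$. Fix $\Pi$ and $s\in(0,1)$. Let $r_\Pi(s)$ be the mean overlap of Lemma~\ref{lem:overlap}, and put $e_\Pi(s)=\frac1n\mmse(X|G_s^nY)$. Evaluating at $(s',0)$ the tangent plane at $(s,1)$ gives, for every $s'\geq0$,
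\[
i(s')\leq F_\Pi(s,1)+\tfrac12(s'-s)\big(1-r_\Pi(s)\big)-\tfrac12e_\Pi(s).
\]
Optimize over $s'$, and use~\eqref{eq:Xi} and regularity:
\begin{equation}
\label{eq:tangent}
2F_\Pi(s,1)\geq\Xi(r_\Pi(s))+e_\Pi(s)\geq\xi(r_\Pi(s))+e_\Pi(s).
\end{equation}

We now bound $\bE\,e_\Pi(s)$ from below. For $j\leq m$, let $O_j$ consist of $\Pi$, $G_s^n$, and all coordinates of $Y$ except $Y_j$. By~\eqref{eq:deriv}, the derivative in $t$ of $\mmse(X_j|O_j,\sqrt t\,X_j+N)$ is minus the mean square of the conditional variance. By Jensen's inequality, it is at least $-\bE X_j^4=-3\,\bE\|\sT\|^4/m^2$. Furthermore, the conditional covariance of $\sT$ given $O_j$ is independent of the $j$-th row of $\Pi$, so $\mmse(X_j|O_j)=\frac1m\mmse(\sT|O_j)$. Therefore
\[
\mmse(X_j|\Pi\,G_s^nY)\geq\frac1m\mmse(\sT|\Pi\,G_s^nY)-\frac{3\,\bE\|\sT\|^4}{m^2}.
\]
Sum over $j$, and use~\eqref{eq:energy} together with $\mmse(\sT|\Pi\,G_s^nY)=\bE\|\sT\|^2-n\,\bE\,\xi(\Omega_s)$. Uniformly in $s$,
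\[
\bE\,e_\Pi(s)\geq2\alpha-\bE\,\xi(\Omega_s)-\frac{12\alpha^2}{k_1}-o(1).
\]
Combining this with~\eqref{eq:tangent} and with $F(0,1)\geq F(s,1)-s/2$, we get
\[
F(0,1)\geq\alpha-\frac{6\alpha^2}{k_1}-\frac s2-\frac12\,\bE\big|\xi(\Omega_s)-\xi(r_\Pi(s))\big|-o(1).
\]
Average over $s\in(0,\delta)$. The polynomial $\xi$ is bounded and Lipschitz on $[-\beta,\beta]$, so the term involving $\xi$ tends to zero by Lemma~\ref{lem:overlap}. Since $\delta$ is arbitrary and $k_1=k\alpha/C$,
\begin{equation}
\label{eq:bob}
F(0,1)\geq\alpha-\frac{6\alpha C}k-o(1).
\end{equation}

\subsubsection*{Removing the Random Matrix}
The energy and the two informations in~\eqref{eq:energy}, \eqref{eq:eve} and~\eqref{eq:bob} are averages over $\Pi$. They can be approximated simultaneously by an average over a finite list of matrices. Fix $\varepsilon>0$, take $n$ large, and use the matrices of the list on consecutive source blocks. This gives a deterministic analog encoder for blocks of some length $n_0$, which depends on the source only through $\phi$. It uses at most $k_1+\varepsilon$ channel symbols and energy at most $\alpha+\varepsilon$ per source symbol, in the units of Definition~\ref{def:ach}. Its outputs $Y_{\mathrm a}$ and $Z_{\mathrm a}$ satisfy
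\begin{equation}
\label{eq:analog}
\frac{I(A^{n_0};Y_{\mathrm a})}{n_0}\geq\alpha-\frac{6\alpha C}k-\varepsilon,\qquad
\frac{I(A^{n_0};E^{n_0}Z_{\mathrm a})}{n_0}\leq\theta\alpha+(1-\theta)\,i(\rho)+\varepsilon .
\end{equation}

\subsubsection*{Digital Encoder}
From now on, $n$ is a large multiple of $n_0$, and the analog encoder is applied block by block. Since $B$ is independent of $\phi(A)$, we have $I(A^{n_0};Y_{\mathrm a}|B^{n_0})=I(A^{n_0};Y_{\mathrm a})$. Apply the Slepian--Wolf theorem~\cite{slepian1973} to the i.i.d. blocks, with Bob's observations finely quantized. With vanishing error probability, Bob recovers $A^n$ from $B^n$, his analog outputs, and a bin index $M$ of rate
\[
R=H(A|B)-\alpha+\frac{6\alpha C}k+2\varepsilon .
\]
The remaining $k-k_1$ channel symbols per source symbol are used with power $2C/k$, which spends the remaining energy $C-\alpha>0$. On these symbols, the capacities of Bob and Eve per source symbol satisfy
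\[
C_Y\geq(C-\alpha)\Big(1-\frac Ck\Big),\qquad C_Z\leq\theta\,(C-\alpha).
\]
Since $6\alpha+(C-\alpha)<6C$, for small $\varepsilon$ we have
\begin{equation}
\label{eq:rate}
R-C_Y<H(A|B)-C+\frac{6C^2}k\leq0 .
\end{equation}
By the Gaussian wiretap theorem~\cite{leung1978}, a uniform message of rate $R<C_Y$ can be sent to Bob with vanishing error probability, while leaking at most $n([R-C_Y+C_Z]_++\varepsilon)$ to Eve's output $Z_{\mathrm d}$. Alice uses such a code to send $M+M_0$, modulo the number of bins, where $M_0$ is a public uniform shift. Bob thus recovers $M$, and then $A^n$.

\subsubsection*{Equivocation Rate at Eve}
The output $Z_{\mathrm d}$ depends on $(A^n,E^n,Z_{\mathrm a},M_0)$ only through the uniform message $M+M_0$. By~\eqref{eq:rate},
\[
\frac1nI(A^n;Z_{\mathrm d}|E^nZ_{\mathrm a}M_0)\leq\frac1nI(M+M_0;Z_{\mathrm d})
\leq\Big[H(A|B)-(1-\theta)C-\theta\alpha+\frac{6C^2}k\Big]_++\varepsilon .
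\]
The quantity in brackets is positive because $C\leq\bar C$. Subtract it, together with the second bound in~\eqref{eq:analog}, from $H(A)$. The terms $\theta\alpha$ cancel, and we obtain
\[
\frac1nH(A^n|E^nZ_{\mathrm a}Z_{\mathrm d}M_0)\geq I(A;B)+(1-\theta)\big(C-i(\rho)\big)-\frac{6C^2}k-2\varepsilon .
\]

\subsubsection*{End of Proof}
The energy, the Hamming distortion and the equivocation are all averages over $M_0$. Concatenating one block for each value of $M_0$ gives a code with the same performance and no shared randomness. Letting $\varepsilon\to0$ proves Theorem~\ref{th:inner}.\hfill$\blacksquare$

%==============================================================================
\section{Proof of Theorem~\ref{th:outer} (Outer Bound)}
\label{sec:outer}

Consider a code as in Definition~\ref{def:ach}. Below, $o(1)$ denotes a term that vanishes with $\varepsilon$. Define
\[
F(s,t)=\frac1n\,I\big(A^nX^m;\,G_s^n,\ \sqrt t\,X^m+N\big).
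\]
This function is concave by Lemma~\ref{lem:concave}, and $F(s,0)=i(s)$.

\subsubsection*{Rate}
Fano's inequality gives $\frac1nH(A^n|B^nY^m)=o(1)$. The energy constraint gives $\frac1nI(X^m;Y^m)\leq C_k+o(1)$. Hence $H(A|B)\leq C_k$, and
\begin{equation}
\label{eq:cap}
F(s_B,1)\leq i(s_B)+C_k+o(1).
\end{equation}

\subsubsection*{Information at Bob}
Generate $G_{s_B}^n$ by degrading $B^n$. Since $Y^m$ is independent of $(B^n,G_{s_B}^n)$ given $A^n$,
\[
I(A^n;B^n|G_{s_B}^nY^m)\leq I(A^n;B^n|G_{s_B}^n)=n\big(I(A;B)-i(s_B)\big).
\]
By the chain rule,
\begin{equation}
\label{eq:cbob}
I(A^n;B^nY^m)\leq n\big(I(A;B)-i(s_B)\big)+nF(s_B,1)-I(X^m;Y^m|A^n).
\end{equation}

\subsubsection*{Equivocation Rate at Eve}
Let $\rho'=(s_E-\theta s_B)/(1-\theta)\geq0$, so that $(s_E,\theta)=\theta\,(s_B,1)+(1-\theta)\,(\rho',0)$. By concavity, and because $Z$ is a degraded version of $Y$,
\begin{align}
I(A^n;E^nZ^m)&=nF(s_E,\theta)-I(X^m;Z^m|A^n)\nonumber\\
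&\geq n\theta F(s_B,1)+n(1-\theta)\,i(\rho')-I(X^m;Y^m|A^n).\label{eq:ceve}
\end{align}

\subsubsection*{End of Proof}
Subtract~\eqref{eq:ceve} from~\eqref{eq:cbob}. The term $I(X^m;Y^m|A^n)$, which accounts for the randomness of the encoder, cancels. With~\eqref{eq:cap}, we obtain
\begin{equation}
\label{eq:diff}
\frac{I(A^n;B^nY^m)-I(A^n;E^nZ^m)}n\leq I(A;B)-\theta\,i(s_B)+(1-\theta)\big(C_k-i(\rho')\big)+o(1).
\end{equation}
The left-hand side equals $\frac1nH(A^n|E^nZ^m)-o(1)$, which proves Theorem~\ref{th:outer}.\hfill$\blacksquare$

%==============================================================================
\section{Application Examples and Discussion}
\label{sec:example}

In the three examples below, Bob has no side information.

\subsection*{Comparison with the Earlier Bounds}

For lossless transmission, the digital inner bound~\cite[Theorem~1]{vps2011} requires Markov chains $U-A-E$ and $Q-T-X-(Y,Z)$ such that
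\begin{gather*}
I(U;A)\leq kI(Q;Y),\qquad H(A)\leq kI(T;Y),\\
\Delta\leq H(A|UE)-\Big[H(A|U)-k\big(I(T;Y|Q)-I(T;Z|Q)\big)\Big]_+ .
\end{gather*}
The outer bound~\cite[Theorem~2]{vps2011} omits the first inequality. We evaluate both for the present model, with $\bE X^2\leq2C/k$. Take the supremum of $\Delta$ over all $k$, and let $C$ decrease to $H(A)$. Call the resulting values $\Delta_{\mathrm{dig}}$ and $\Delta_{\mathrm{out}}$.

\begin{prop}
\label{prop:compare}
For every finite source,
\[
\Delta_{\mathrm{dig}}<(1-\theta)H(A|G_\rho)<(1-\theta)H(A|E)\leq\Delta_{\mathrm{out}} .
\]
If $A=\phi(A)$ is uniform on $\{-1,1\}$, $\theta$ is fixed and $s_E\to\infty$, then
\[
\Delta^*(\infty,\log2)=e^{-\rho/2+o(\rho)},\qquad \Delta_{\mathrm{dig}}\leq e^{-2\rho+o(\rho)} .
\]
\end{prop}

The ratio of the two exponents is at least $4$, which corresponds to 6~dB of SNR in Eve's measurement. As a numerical illustration for the binary source, take $\theta=1/2$ and $s_E=1$. The optimal code has degrees $2$ and $3$ and achieves about $0.139$ bit. A plain wiretap code ($U$ constant) achieves about $0.014$ bit, while the outer bound of~\cite{vps2011} allows more than $0.25$ bit.

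\begin{IEEEproof}
For $\Delta_{\mathrm{out}}$, let $U$ be $A$ erased with probability $1-\theta$, let $Q$ be constant, and let $T=X$ be Gaussian. For $C>H(A)$ and large $k$, the rate condition holds and the bracket vanishes. This allows $\Delta=(1-\theta)H(A|E)$. The middle inequality holds because $\rho>s_E$.

For $\Delta_{\mathrm{dig}}$, degradedness and Lemma~\ref{lem:concave} give
\[
I(T;Y|Q)-I(T;Z|Q)\leq I(X;Y|Q)-I(X;Z|Q)\leq(1-\theta)I(X;Y|Q).
\]
Moreover, $kI(X;Y|Q)\leq C-I(U;A)$. Hence
\begin{equation}
\label{eq:dig}
\Delta_{\mathrm{dig}}\leq\max_U\big\{(1-\theta)H(A|U)-I(A;E|U)\big\},
\end{equation}
where the maximum is attained by Carath\'eodory's theorem. By~\eqref{eq:deriv}, $I(A;E|U)\geq(1-\theta)I(A;G_\rho|U)$, with strict inequality unless $\phi(A)$ is a function of $U$. The right-hand side of~\eqref{eq:dig} is thus at most $(1-\theta)H(A|UG_\rho)\leq(1-\theta)H(A|G_\rho)$. If $\phi(A)$ is a function of $U$, this last inequality is strict instead.

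For the binary source, $H(A|G_\rho)=\frac12\int_\rho^\infty M_1(s)\,ds$ and $M_1(s)=e^{-s/2+o(s)}$. With~\eqref{eq:limit}, this gives the first exponent. For the second, write $s=s_E$. Condition on a value of $U$ under which the rarer symbol has probability $\pi=e^{-\lambda}\in(0,1/2]$. Its contribution to~\eqref{eq:dig} is
\[
g=(1-\theta)h(\pi)-I_\pi(A;E)=H_\pi(A|E)-\theta h(\pi).
\]
Suppose that $g>0$. The inequality $h(x)\leq2\sqrt{x(1-x)}$ gives $H_\pi(A|E)\leq2\sqrt\pi\,e^{-s/2}$, and $h(\pi)\geq\pi$. Therefore $\lambda>s-2\log(2/\theta)$.

Under the rarer symbol, the log-likelihood ratio $\ell$ of $E$ has law $\mathcal N(2s,4s)$. Keeping only the divergence term of this symbol in $I_\pi(A;E)$, we get
\[
I_\pi(A;E)\geq-\pi\,\bE\log(e^{-\lambda}+e^{-\ell})\geq\pi\big(\min(\lambda,2s)-\sqrt s-1\big).
\]
Since $h(\pi)\leq\pi(\lambda+1)$, the condition $g>0$ implies $(1-\theta)\lambda>\min(\lambda,2s)-\sqrt s-2$. For large $s$, this fails whenever $s-2\log(2/\theta)<\lambda\leq2s$. Hence $\lambda>(2s-\sqrt s-2)/(1-\theta)$, and $g\leq(\lambda+1)e^{-\lambda}\leq e^{-2\rho+o(\rho)}$.
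\end{IEEEproof}

\subsection*{A Matched-Bandwidth Example}

The converse argument also settles the counterexample of~\cite{vps2011} when Eve's two binary symmetric channels are replaced by Gaussian ones.

\begin{prop}
Let $A=\phi(A)$ be uniform on $\{-1,1\}$. Replace the channel by $X\in\{-1,1\}$, $Y=X$ and $Z=\sqrt t\,X+N$, with $k=1$ and no energy constraint. Then uncoded transmission is optimal, and the optimal equivocation is $H(A|G_{s_E+t})$.
\end{prop}

\begin{IEEEproof}
Uncoded transmission achieves this value. For any admissible code, Fano's inequality and $H(X^m)\leq m\log2$ show that $\frac1nH(A^n|X^m)$ and $\frac1nH(X^m|A^n)$ vanish with $\varepsilon$. By Lemma~\ref{lem:concave}, $H(A^nX^m|E^nZ^m)$ is convex in the two SNRs. It is therefore at most the larger of its values at $(s_E+t,0)$ and $(0,s_E+t)$. The first value is $nH(A|G_{s_E+t})+H(X^m|A^n)$. The second is at most $mH(A|G_{s_E+t})+H(A^n|X^m)$, because the conditional entropy of a binary input is a concave and symmetric function of its law. Divide by $n$ and let $\varepsilon\to0$.
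\end{IEEEproof}

\subsection*{Gaussian Source at High Resolution}

Let $A=\phi(A)\sim\mathcal N(0,1)$ and $k=\infty$. As in~\cite{vps2014}, Bob requires a mean squared error $D<1$, and equivocation is measured by differential entropy. Put $R_D=\frac12\log(1/D)$. Here $i(s)=\frac12\log(1+s)$ and $\Xi(x)=\sum_{j\geq2}x^j/j$. Every integer power of $x$ is convex on $(0,1)$, so $\Xi(x)/x^d$ is convex and every $\rho$ is regular.

\begin{prop}
\label{prop:gauss}
Let $\gamma=\xi'(1)/2$. If $R_D+\gamma D<C\leq(R_D-\theta\alpha)/(1-\theta)$, then the optimal equivocation $\Delta^*$ satisfies
\[
0\leq\frac12\log(2\pi eD)+(1-\theta)\Big(C-\frac12\log(1+\rho)\Big)-\Delta^*\leq\gamma D .
\]
\end{prop}

The constants $\alpha$ and $\gamma$ depend only on $\rho$. As $D\to0$, the gap vanishes, and the statement covers the whole range $[R_D,R_D/(1-\theta)]$ of nontrivial energies except for a set of bounded length.

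\begin{IEEEproof}
The derivation of~\eqref{eq:diff} does not use the finiteness of $\cA$. Together with $\frac1nI(A^n;Y^m)\geq R_D-o(1)$, it gives the converse.

For the direct part, build $\sT$ from a finite-valued function $\tilde\phi(A)$ with mean $0$ and variance $1$, and let $\tilde\phi(A)\to A$ in $L^2$. Below, $o(1)$ vanishes in this limit as $n,k\to\infty$. Let $\tilde\imath$ and $\tilde\Xi$ be the functions associated with the finite source $\tilde\phi(A)$.

Choose $s_0$ with $\Xi(q(s_0))\geq\xi(1)$. The inequality $\xi\leq\Xi$ remains true if the supremum in~\eqref{eq:Xi} is restricted to $s\leq s_0$. Mutual information is lower semicontinuous, and $\tilde\imath$ is $\frac12$-Lipschitz, so $\tilde\imath\geq i-o(1)$ uniformly on $[0,s_0]$. Hence $\xi\leq\tilde\Xi+o(1)$ on $[0,1]$, and the proof of~\eqref{eq:bob} yields $F(0,1)\geq\alpha-o(1)$.

Now define $F(s,t)$ with the Gaussian source and its observations $G_s$. For each fixed $s$, we have $\bE(\bE[\tilde\phi(A)|G_s])^2\to q(s)$. The tangent plane at $(\rho,0)$ therefore still gives~\eqref{eq:eve}. In the same way, the tangent plane at $(s_1,0)$, where $s_1=1/D-1$, gives
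\[
F(s_1,1)\leq R_D+\tfrac12\big(\xi(1)-\xi(1-D)\big)+o(1)\leq R_D+\gamma D+o(1).
\]
Remove the random matrix as before, preserving this bound as well. Replace the bin index by a Wyner--Ziv index~\cite{wyner1978} for the i.i.d. blocks, with test channel $G_{s_1}$ and Bob's analog output as side information. It achieves distortion $1/(1+s_1)=D$ at any rate above $F(s_1,1)-F(0,1)$, which is at most $R_D+\gamma D-\alpha+o(1)$. The rest of Section~\ref{sec:inner} applies with $R_D+\gamma D$ in place of $H(A|B)$. It gives $\frac1nI(A^n;E^nZ^m)\leq R_D+\gamma D-(1-\theta)(C-i(\rho))+o(1)$, as required.
\end{IEEEproof}

\subsection*{Discussion}

The counterexample of~\cite{vps2011} relied on a source that could be plugged directly into the channel. Theorem~\ref{th:main} shows that the advantage of analog coding does not depend on such a match. It persists with unlimited bandwidth and no spare energy, where it is obtained by a nonlinear map whose degree grows with the quality of Eve's side information.

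Theorem~\ref{th:outer} holds for all parameters, but we have proved it tight only under the assumptions of Theorem~\ref{th:inner} and in the limit $k\to\infty$. We do not determine the optimal equivocation for energies between $\bar C$ and the perfect-secrecy threshold of Remark~\ref{rk:window}, for values of $\rho$ that are not regular, or when Bob's side information is correlated with $\phi(A)$.

\end{document}
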